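# Learning Lexicographic ω-Regular Objectives in Random Layered MDPs: A Sharp Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn lexicographic ω-regular objectives when the transition probabilities of a Markov decision process (MDP) are generic. For a known transition graph, we give a learner that needs no gap assumption, errs with probability at most δ on every MDP, and stops on almost every MDP. Our main result determines the typical cost of learning in layered MDPs. Take $H$ fully connected layers of $W$ states with $A\ge2$ actions each, draw all transition distributions uniformly at random, and let the first objective be to reach a goal behind the last layer. For every $\eta>0$, all large $W$, and $H$ at least a large multiple of $\ln W$, the sample complexity lies between $\lambda^{(1-\eta)H}$ and $\lambda^{(1+\eta)H}$. Here $1/\lambda$ is the variance of the maximum of $A$ independent standard Gaussians, so $\lambda=\pi/(\pi-1)$ for two actions. Above this threshold, our learner certifies an optimal strategy. Below it, no learner finds the optimal first action noticeably more often than by guessing. For a suitable choice of three reachability objectives, the lower bound survives an additive error of almost $1/2$ in every objective.

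## 1 Introduction

A lexicographic objective ranks several requirements and allows a less important one only to break ties among the more important ones. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [10] reduced lexicographic ω-regular objectives to scalar rewards, which makes them accessible to reinforcement learning (RL). Their reduction is correct once its hyperparameters suit the unknown MDP. They close by observing that their experiments were more robust than this condition would suggest.

A natural explanation would be that difficult instances are exceptional. Strict priorities cause trouble when two strategies are almost tied, and one expects random transition probabilities to remove accidental ties. We show that this explanation holds qualitatively and can fail quantitatively. On every known graph, almost every MDP can be solved exactly from finitely many samples. On wide layered graphs, however, most MDPs require exponentially many samples, whatever the learner.

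Consider a robot that leaves through one of two doors and then crosses $H$ slippery zones. Each zone has $W$ positions, and each position offers two ways of moving on. The first priority is to arrive at a goal. The second is to pass a charger behind the first door, and the third is to pass a depot behind the second door. The door has very little influence on the first objective. Because priorities are strict, this influence still decides which of the other two objectives has to be met.

For uniformly random transition distributions, large $W$, and $H$ large compared with $\ln W$, we obtain the following picture, where $\lambda=\pi/(\pi-1)\approx1.467$.

| Task | Samples |
|---|---|
| First two objectives, additive error $\varepsilon$ | polynomial |
| Exact optimum, if the zones offer no choices | polynomial |
| Exact optimum | $\lambda^{(1\pm\eta)H}$ |
| All three objectives, additive error below $1/2$ | $\lambda^{(1\pm\eta)H}$ |

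The gap $\Delta$ between the two doors does not account for these numbers. It is also exponentially small when the zones offer no choices. When they do offer choices, the familiar estimate $\Delta^{-2}$ exceeds the true cost by a factor of about $W^H$.

**Our Approach.** Only differences between values matter for a decision, so we regard a value vector as a direction, modulo constants and scaling. Averaging over random successors shrinks the value differences and their estimation error by the same factor. Maximising over actions shrinks the variance of the values by a further factor $\lambda$, but does not shrink the variance of an uncorrelated error. The relative squared error therefore grows by $\lambda$ per layer. We make this precise at fixed width, and follow the error until two MDPs that explain the same data have almost uncorrelated values.

**Related Work.** Asymptotic guarantees for lexicographic RL appear in [10,18], and for reachability in [15]. General temporal objectives cannot be learned with probably approximately correct guarantees without assumptions on the MDP [2,22]. The hard instances behind these results use transitions of vanishing probability. For a single objective, such guarantees are available given the graph and a mixing time [8], a lower bound on the probabilities [20], or a recurrence time [16]. Our instances have a known graph and a short horizon, and with high probability their transition probabilities are at least inverse polynomial.

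Instance-dependent identification has been studied for discounted MDPs [1], for Blackwell optimality [3], and for lexicographic bandits [21]; see also [11]. We know of no earlier result that gives the typical cost of exact or lexicographic optimality in random layered MDPs. Our model of generic probabilities follows smoothed analysis [19]. Christ and Yannakakis [5] proved smoothed lower bounds on the running time of policy iteration, whereas our bounds concern information and apply to all learners. Lemma 1 is a tube estimate of a familiar kind [12].

The mechanism has relatives elsewhere. Error amplification in minimax search is known as game-tree pathology [14], and the link between small variance and sensitivity is developed in [4]. We borrow the iteration of correlation maps, and its Hermite analysis, from the theory of wide random neural networks [6,17]. The constant $\pi/(\pi-1)$ occurs there as a rate of gradient explosion under batch normalisation [23].

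## 2 Preliminaries

**Markov Decision Processes.** A *graph* consists of finitely many states, an initial state, the actions available in each state, and the possible successors of each action. Its *edges* $(s,a,s')$ carry labels, and $m$ denotes their number. A *kernel* $p$ gives each edge a positive probability such that each *row* $p(s,a,\cdot)$ sums to one. An MDP is a graph with a kernel. Distances between kernels are taken in the maximum norm.

**Lexicographic Objectives.** Let $\varphi_1,\dots,\varphi_k$ be ω-regular sets of label sequences. A strategy $\mu$ is *optimal* if it maximises $(\Pr^\mu(\varphi_1),\dots,\Pr^\mu(\varphi_k))$ in the lexicographic order. It is *$\varepsilon$-optimal* if each of its $k$ probabilities is at least the corresponding probability of an optimal strategy minus $\varepsilon$.

**Learners.** A learner knows the graph and the objectives. It may adaptively sample a successor from any row, and it may stop and return a strategy. This includes learning from trajectories, with or without a model. We count samples and do not restrict computation. A learner is *$\delta$-correct* if, for every kernel, it returns a non-optimal strategy with probability at most $\delta$.

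**Candidate Strategies.** Fix a finite set $\mathcal S$ of pure finite-memory strategies that contains an optimal strategy for every kernel. By [10, Theorem 4], the positional strategies on a product of the graph with a finite automaton form such a set. Let $n$ bound the number of states in the Markov chain obtained from any $\mu\in\mathcal S$ and a deterministic parity automaton for any $\varphi_i$. For fixed objectives, we can take $n=O(m)$ and $|\mathcal S|=2^{O(m)}$.

Suppose that a kernel is obtained by normalising positive edge weights $x_e$ in each row. The forest formula for absorption probabilities [7, Chapter 6, §3] expresses $\Pr^\mu(\varphi_i)$ as a ratio of two polynomials in $x$. They have nonnegative coefficients and degree at most $n$, and the denominator is positive. Indeed, each monomial selects one edge from each transient state, so the normalising factors cancel.

**Uniform Rows.** For $x,y\in\mathbb R^W$ with averages $\bar x,\bar y$, put
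$$\langle x,y\rangle=\frac1W\sum_i(x_i-\bar x)(y_i-\bar y),\qquad \|x\|^2=\langle x,x\rangle,\qquad [x,y]^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2 .$$
The *correlation* of $x$ and $y$ is $\langle x,y\rangle/(\|x\|\|y\|)$. A vector is *standard* if $\bar x=0$ and $\|x\|=1$. A nonconstant vector is *$\gamma$-flat* if $\max_i|x_i-\bar x|\le\gamma\sqrt W\|x\|$. Such a vector can exist only if $W\ge\gamma^{-2}$.

Let $P$ be uniform on the probability simplex in $\mathbb R^W$, and put $\omega=(W+1)^{-1/2}$. We can write $P_i=E_i/\sum_jE_j$ with independent unit exponentials $E_i$. The variable $P\cdot x$ has mean $\bar x$ and variance $\omega^2\|x\|^2$. Hence, for standard $v$,
$$\xi(v)=P\cdot v/\omega$$
is log-concave with mean zero and variance one. Such a variable has density at most $1$, and its fourth moment is bounded by an absolute constant [13, Section 5].

## 3 From Generic Ties to a Sharp Threshold

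We first describe the learner and state the threshold. We then analyse one Bellman step and iterate it, once for the lower bound and once for the upper bound.

### 3.1 Certified Learning for Generic Kernels

A kernel is *$\rho$-stable* if some $\mu\in\mathcal S$ is optimal for all kernels within distance $\rho$ of it.

Our learner uses the usual confidence-set stopping rule. In round $j=1,2,\dots$, it draws $2^j$ samples from every row and puts
$$r_j=\sqrt{2^{-j-1}\ln(2^{j+1}m/\delta)}.$$
If some $\mu\in\mathcal S$ is optimal for all kernels within distance $r_j$ of the empirical frequencies, it returns $\mu$. This test is decidable in the first-order theory of the reals.

By Hoeffding's inequality, with probability at least $1-\delta$ the error is at most $r_j$ in every round. The learner is therefore $\delta$-correct. On the same event, for a $\rho$-stable kernel with $\rho\le1$, it has stopped once $2r_j\le\rho$. This takes
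$$O\big(m\rho^{-2}\ln(2m/(\delta\rho))\big)\tag{1}$$
samples. Since the empirical frequencies converge, it also stops almost surely on every kernel that is $\rho$-stable for some $\rho>0$.

**Lemma 1.** *Let $f$ be a nonzero polynomial in $m$ variables of degree at most $d\ge1$. Let $x$ have independent real coordinates with densities at most $\Lambda$. The probability that $f$ has a zero $y$ with $\|y-x\|_\infty\le r$ is at most $32m^2d^2\Lambda r$.*

*Proof.* Let $J(y,R)$ be the mean of $\ln|f(y+Rz)|$, where the coordinates of $z$ are independent and uniform on the complex unit circle. For a univariate polynomial with leading coefficient $g$ and roots $z_j$, Jensen's formula evaluates this mean as $\ln|g|+\sum_j\ln\max(R,|y-z_j|)$. We use the formula three times.

First, moving the centre one coordinate at a time gives $|J(y,R)-J(x,R)|\le mdr/R$ whenever $\|y-x\|_\infty\le r$.

Second, raise the radius from $R/e$ to $R$ one coordinate at a time. For coordinate $i$, with the other arguments fixed, the increase lies between zero and the number of roots within distance $R$ of $x_i$. These roots are independent of $x_i$. Thus $J(x,R)-J(x,R/e)$ is nonnegative and has expectation at most $2md\Lambda R$.

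Third, if $f(y)=0$, then $t\mapsto f(y+tz)$ has a root at zero. Applying the formula in $t$ and averaging over $z$ gives $J(y,R)-J(y,R/e)\ge1$.

For $R=8mdr$, a zero within distance $r$ therefore forces $J(x,R)-J(x,R/e)\ge1-(1+e)/8>1/2$. Markov's inequality completes the proof. ∎

**Theorem 1.** *Fix any graph and any ω-regular objectives. Let the kernel be obtained by normalising independent positive edge weights with means at most $1$ and densities at most $\Lambda$. For every $\beta\in(0,1)$, with probability at least $1-\beta$ the kernel is $\rho$-stable for*
$$\rho=\frac{\beta^2}{512\,k\,|\mathcal S|^2m^3n^2\Lambda}.$$
*In particular, for Lebesgue-almost every kernel, the learner stops almost surely.*

*Proof.* For $\mu,\mu'\in\mathcal S$ and $i\le k$, the sign of $\Pr^\mu(\varphi_i)-\Pr^{\mu'}(\varphi_i)$ is the sign of a polynomial of degree at most $2n$ in the weights $x$. Discard the polynomials that vanish identically, as they represent ties that hold for all kernels.

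By Lemma 1, with probability at least $1-\beta/2$ none of the others has a zero within distance $2m\rho/\beta$ of $x$. With probability at least $1-\beta/2$, the sum of all weights is at most $2m/\beta$. When both events hold, every kernel within distance $\rho$ is represented by weights in that zero-free cube: keep the total weight of each row unchanged. The ranking of $\mathcal S$ is the same for all these kernels.

For the last claim, use exponential weights, which give uniform rows, and let $\beta\to0$. ∎

### 3.2 Random Layered MDPs

Fix $A\ge2$ and $W\ge3$. We number the layers backwards. Layer $L_0$ consists of two absorbing states, *goal* and *fail*. Layers $L_1,\dots,L_H$ have $W$ states each, and $L_{H+1}$ contains only the initial state. For $t\ge1$, every state in $L_t$ has $A$ actions, each of which can lead to every state in $L_{t-1}$. All rows are independent and uniform. Probability over kernels is thus normalised Lebesgue measure.

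The first objective is $\varphi_1=\mathsf F\,\mathit{goal}$. Its optimal values on $L_t$ satisfy
$$V_1(s)=\max_a p(s,a,\mathit{goal}),\qquad V_t(s)=\max_a\,p(s,a,\cdot)\cdot V_{t-1}.$$
Almost surely, each of $V_1,\dots,V_H$ is nonconstant and all maximisers are unique. Let $a^*$ be the maximiser in the initial state, and let $\Delta$ be its advantage over the next best action.

The two *door objectives* are as follows: $\varphi_2$ says that the first action is among $1,\dots,\lfloor A/2\rfloor$, and $\varphi_3$ says that it is not. Both are reachability objectives for labels on the initial edges.

Let $\sigma^2$ be the variance of the maximum of $A$ independent standard Gaussians, and put $\lambda=1/\sigma^2$. We will see that $\lambda>1$. For $A=2$, we have $\sigma^2=1-1/\pi$.

**Theorem 2.** *For all $A\ge2$ and $\eta,\beta\in(0,1)$, there is a constant $C$ such that the following holds whenever $W\ge C$ and $H\ge C\ln W$. Put $N=\lfloor\lambda^{(1-\eta)H}\rfloor$. Probabilities are over the kernel, the samples, and the learner's random choices.*

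1. *Whatever objectives follow $\varphi_1$, a learner that draws at most $N$ samples returns an optimal strategy with probability at most $1/A+\beta$. A $\delta$-correct learner stops within $N$ samples with probability at most $2(\delta+\beta)$.*
2. *If $\varphi_1$ is followed by the door objectives and $\varepsilon<1/2$, a learner that draws at most $N$ samples returns an $\varepsilon$-optimal strategy with probability at most $\lceil A/2\rceil/A+\beta$.*
3. *Whatever objectives follow $\varphi_1$, the learner of Section 3.1 returns an optimal strategy within $\lambda^{(1+\eta)H}\ln(2/\delta)$ samples with probability at least $1-\beta-\delta$.*
4. *With probability at least $1-\beta$, we have $\big((W+1)\lambda^{1-\eta}\big)^H\le\Delta^{-2}\le\big((W+1)\lambda^{1+\eta}\big)^H$.*

In the proof, $o(1)$ denotes a quantity that tends to zero as $W\to\infty$, uniformly in $H$ and in the input vectors of a Bellman step. The number $A$ and all tolerances are fixed before $W$.

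### 3.3 From One Bellman Step to Gaussian Maxima

Let $v,u$ be standard vectors with $\langle v,u\rangle=0$. For $\theta\in[0,\pi)$, put $v'=v\cos\theta+u\sin\theta$. For each of $W$ states $s$, draw $A$ uniform rows, and let $X_a,Y_a,X'_a$ be the values of $\xi(v),\xi(u),\xi(v')$ for row $a$. Define
$$M(s)=\max_aX_a,\qquad M'(s)=\max_aX'_a,\qquad Z(s)=\frac{M'(s)-M(s)\cos\theta}{\sin\theta}.$$
For $\theta=0$, we instead let $Z(s)=Y_a$, where $a$ maximises $X_a$.

The triples $(M(s),M'(s),Z(s))$ are independent and identically distributed over $s$. The variables $M(s)$ and $M'(s)$ have bounded fourth moments. So does $Z(s)$ when $\theta\le\pi/2$, because it then lies between $\min_aY_a$ and $\max_aY_a$. If $c$ is the correlation of $M$ and $M'$, then
$$1-c^2=\sin^2\theta\cdot\frac{[M,Z]^2}{\|M\|^2\|M'\|^2}.\tag{2}$$

At fixed width, some layers will be atypical. The next lemma limits their effect.

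**Lemma 2.** *The expectations of $\|M\|^2$, $\|M\|^{-1/2}$, and $[M,Z]^{-1/4}$ are bounded by a constant that depends only on $A$. For fixed $\gamma>0$, the vector $M$ is $\gamma$-flat with probability $1-o(1)$. The claims about $M$ alone also hold for $M'$ and $V_1$.*

*Proof.* Let $\alpha^2+\alpha'^2=1$, and let $a$ and $b$ be the maximisers that define $M(s)$ and $M'(s)$. Then $\alpha M(s)+\alpha'Z(s)$ equals
$$\alpha X_a+\alpha'Y_a\ \text{ if }a=b,\qquad(\alpha-\alpha'\cot\theta)X_a+\frac{\alpha'}{\sin\theta}X'_b\ \text{ if }a\ne b.$$
For fixed indices, the first expression has density at most $1$. The second has independent summands, and one of its coefficients has absolute value at least $1/3$, so its density is at most $3$. Consequently, $\alpha M(s)+\alpha'Z(s)$ has density at most $3A^2$.

It follows that $\Pr(|M(1)-M(2)|\le r)=O(r)$. Let $T_{ijl}$ be the determinant with rows $(1,M(s),Z(s))$ for $s=i,j,l$. Given its first two rows, $T_{123}$ is an affine function of $(M(3),Z(3))$ whose gradient has length at least $|M(1)-M(2)|$. Distinguishing whether this length exceeds $\sqrt r$ gives $\Pr(|T_{123}|\le r)=O(\sqrt r)$. Thus $|M(1)-M(2)|^{-1/2}$ and $|T_{123}|^{-1/4}$ have bounded expectations.

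By the Cauchy–Binet formula,
$$\|M\|^2=\frac1{W^2}\sum_{i<j}(M(i)-M(j))^2,\qquad[M,Z]^2=\frac1{W^3}\sum_{i<j<l}T_{ijl}^2.$$
Up to factors bounded away from zero, these are averages. Jensen's inequality for the convex functions $x^{-1/4}$ and $x^{-1/8}$ gives the negative moments. The positive moment follows from the moment bound on $M(s)$.

Finally, with probability $1-o(1)$ we have $\|M\|\ge W^{-1/8}$ and, by the fourth moment bound, $\max_s|M(s)|\le\gamma W^{3/8}/2$. Then $M$ is $\gamma$-flat. The arguments about $M$ alone used only independent coordinates with bounded densities and fourth moments, so they apply to $M'$ and $V_1$. ∎

Take $A$ independent pairs of standard Gaussians, each pair having correlation $c$. Let $\kappa(c)$ be the correlation between the maximum of the first components and the maximum of the second components. The Hermite expansion of the maximum gives
$$\kappa(c)=\sum_{j\ge1}w_jc^j,\qquad w_j\ge0,\qquad\sum_jw_j=1,\qquad\sigma^2\sum_jjw_j=\mathbb E|\nabla\max|^2=1.$$
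We have $w_1>0$, since the maximum is positively correlated with each argument. Some even coefficient is also positive, since $\max(x)+\max(-x)$ is not constant. Hence $\lambda>1$, the function $\kappa$ is continuous with $\kappa(0)=0$, and
$$|\kappa(c)|<|c|\qquad\text{for }c\in[-1,1)\setminus\{0\}.\tag{3}$$

**Lemma 3.** *For every $\nu>0$, there is $\gamma\in(0,1)$ with the following properties.*

*(a) If $v$ is $\gamma$-flat and $\theta\le\gamma$, then with probability $1-o(1)$ the numbers $\|M\|^2,\langle M,Z\rangle,\|Z\|^2$ are within $\nu$ of $\sigma^2,0,1$, respectively.*

*(b) If $v$ and $v'$ are $\gamma$-flat, then with probability $1-o(1)$ the correlation of $M$ and $M'$ is within $\nu$ of $\kappa(\cos\theta)$.*

*(c) If $v$ and $v'$ are $\gamma$-flat and $|\cos\theta|\le\gamma$, then the maximisers of $X_a$ and $X'_a$ at a given state agree with probability at most $1/A+\nu$.*

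*Proof.* By Chebyshev's inequality and the fourth moment bounds, the empirical covariances in (a) and (b) converge in probability, uniformly, to the covariances for a single state. It therefore suffices to determine the limits of these covariances, and of the probability in (c), along sequences of inputs with $\gamma\to0$. We may pass to subsequences on which $\theta$ and the joint laws converge. The moment bounds then ensure that covariances converge too.

Put $x_i=v_i/\sqrt W$ and $y_i=u_i/\sqrt W$. Up to a common factor that tends to one in probability, $\xi(v)$ and $\xi(u)$ are $\sum_ix_i(E_i-1)$ and $\sum_iy_i(E_i-1)$. The logarithm of the characteristic function of $E_i-1$ is $\psi(z)=-\mathrm iz-\ln(1-\mathrm iz)$. It satisfies $\psi(0)=\psi'(0)=0$, $\psi''(0)=-1$, and $|\psi'''|\le2$ on the real line. Hence
$$\psi(g+h)-\psi(g)-\psi(h)=-gh+O\big(|gh|(|g|+|h|)\big).$$
We have $\sum x_i^2=\sum y_i^2=1$, $\sum x_iy_i=0$, and $\max|x_i|\le\gamma$. For fixed real $g,h$, this gives
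$$\sum_i\psi(gx_i+hy_i)=-g^2/2+\sum_i\psi(hy_i)+O(\gamma).$$
In the limit, $X_a$ is therefore a standard Gaussian and is independent of $Y_a$, which has mean zero and variance one. No flatness of $u$ is needed.

In (a), $\theta\to0$ and the limiting maximiser is almost surely unique. Thus $Z(s)$ tends in law, jointly with $M(s)$, to the $Y_a$ selected by that maximiser. This variable has variance one and is independent of the maximum, which proves (a).

If $v'$ is also flat, the Taylor expansion of $\psi$ shows that $(X_a,X'_a)$ tends to a standard Gaussian pair with correlation $\lim\cos\theta$. This proves (b). In (c), the limiting correlation is zero, so the two limiting maximisers are independent and uniform. ∎

The next lemma adds up the costs of atypical layers.

**Lemma 4.** *Let $(\mathcal F_t)$ be a filtration. For $2\le t\le H$, let the variable $\zeta_t\ge0$ and the event $G_t$ be $\mathcal F_t$-measurable, with*
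$$\mathbb E[e^{\zeta_t/24}\mid\mathcal F_{t-1}]\le C_0,\qquad\Pr(\neg G_t\mid\mathcal F_{t-2})\le q.$$
*Put $b_t=\zeta_t\mathbf 1_{\neg G_t}$, and fix $C_0$ and $\nu>0$. If $q$ is small enough, every interval $I$ satisfies*
$$\Pr\Big(\sum_{t\in I}b_t>\nu|I|\Big)\le e^{-\nu|I|/192}.$$
*Moreover, the probability that $\sum_{t\in I}b_t>\nu|I|$ for some interval $I$ ending at $H$ tends to zero with $q$, uniformly in $H$.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathbb E[e^{b_t/48}\mid\mathcal F_{t-2}]\le1+\sqrt{C_0q}$. Iterate this separately over even and odd indices, and apply the Cauchy–Schwarz inequality again. We obtain
$$\mathbb E\exp\Big(\sum_{t\in I}b_t/96\Big)\le(1+\sqrt{C_0q})^{|I|/2}.$$
Markov's inequality gives the first claim. The same probability is also at most $q|I|$. The second claim follows because $\sum_{j\ge1}\min(qj,e^{-\nu j/192})$ tends to zero with $q$. ∎

### 3.4 From Gaussian Maxima to Decorrelation

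Call two random kernels *twins* if each is uniformly distributed and they share all rows outside $L_1$. The shared rows are required to be independent of the joint collection of their rows in $L_1$. Let $V_t,V'_t$ be their optimal values, and let $c_t$ be the correlation of these vectors.

**Lemma 5.** *Let $0<\nu<(\ln\lambda)/2$ and $0<\tau<1$. There is $K=K(A,\nu,\tau)$ such that, for all twins with $|c_1|<1$ almost surely, the event*
$$-\ln(1-c_1^2)<(H-1)(\ln\lambda-2\nu)-K\qquad\text{and}\qquad|c_H|>\tau$$
*has probability $o(1)$.*

*Proof.* Let $\mathcal F_t$ be generated by the rows of both kernels in $L_1,\dots,L_t$, with $\mathcal F_0$ trivial. Given $\mathcal F_{t-1}$, step $t$ is the experiment of Section 3.3. Its inputs $v,v'$ are the standardised versions of $V_{t-1},V'_{t-1}$, and $\cos\theta=c_{t-1}$. Indeed,
$$V_t=\bar V_{t-1}+\omega\|V_{t-1}\|M,\qquad V'_t=\bar V'_{t-1}+\omega\|V'_{t-1}\|M'.\tag{4}$$
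By (2) and Lemma 2, almost surely $|c_t|<1$ for all $t$. Put $\ell=\ln\lambda-\nu$.

*Small angles.* The fraction in (2) is a function of $\theta$ and of $\|M\|^2,\langle M,Z\rangle,\|Z\|^2$. It is continuous at $(0,\sigma^2,0,1)$, where it equals $\lambda$. By Lemma 3(a), we can fix $\theta_0>0$ with $\cos\theta_0>\tau$ such that, for $\theta\le\theta_0$ and sufficiently flat $v$, the fraction is at least $e^\ell$ with probability $1-o(1)$. Call a step with $\theta\le\theta_0$ *good* if the fraction is at least $e^\ell$.

*Other angles.* By (3) and compactness, there is $d>0$ such that
$$|\kappa(c)|\le\max(|c|,\tau)-2d\qquad\text{for }-1\le c\le\cos\theta_0.$$
Call a step with $\theta>\theta_0$ *good* if $|c_t-\kappa(c_{t-1})|\le d$. For sufficiently flat $v,v'$, this has probability $1-o(1)$ by Lemma 3(b).

By Lemma 2, the inputs of step $t$ are sufficiently flat with probability $1-o(1)$ given $\mathcal F_{t-2}$. Therefore step $t$ is good with probability $1-o(1)$ given $\mathcal F_{t-2}$.

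*A potential.* Put $K=\ell/d$ and
$$\Psi_t=-\ln(1-c_t^2)+K|c_t|.$$
This is a nonnegative, strictly increasing function of $|c_t|$. A good step that ends with $|c_t|>\tau$ lowers $\Psi$ by at least $\ell$. For a small angle, the first term drops by $\ell$ and the second does not increase. For the other angles, $\tau<|c_t|\le\max(|c_{t-1}|,\tau)-d$, so $|c_t|\le|c_{t-1}|-d$.

By (2), any step raises $\Psi$ by at most $\zeta_t-\ell$, where
$$\zeta_t=\ln^+\|M\|^2+\ln^+\|M'\|^2+\ln^+[M,Z]^{-2}+K+\ell.$$
Lemma 2 and Hölder's inequality bound $\mathbb E[e^{\zeta_t/24}\mid\mathcal F_{t-1}]$ independently of $W$. Apply Lemma 4, with $G_t$ the event that step $t$ is good. Every step that ends with $|c_t|>\tau$ satisfies
$$\Psi_t\le\Psi_{t-1}-\ell+b_t.$$
With probability $1-o(1)$, for every $j$ the last $j$ costs $b_t$ sum to at most $\nu j$.

Assume this event and $|c_H|>\tau$. If there were a last index $t$ with $|c_t|\le\tau$, we would get $\Psi_H\le\Psi_t-(H-t)(\ell-\nu)<\Psi_t$, contradicting $|c_H|>|c_t|$. Hence there is no such index, and
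$$0\le\Psi_H\le\Psi_1-(H-1)(\ell-\nu).$$
This excludes the first condition of the event in the lemma. ∎

### 3.5 From Decorrelation to the Lower Bound

We use the standard device of comparing two independent draws from a posterior distribution.

*Proof of Theorem 2, parts 1 and 2.* Give the learner every row outside $L_1$ exactly, together with $N$ samples from each row in $L_1$. Call this information $\mathcal I$. Using $\mathcal I$ and independent randomness, one can simulate any learner for its first $N$ samples.

Let $p$ be the true kernel. Obtain $p'$ by drawing the rows in $L_1$ afresh from their posterior. Then $p,p'$ are twins, and they are independent and identically distributed given $\mathcal I$.

*The twins start sufficiently far apart.* In a row of $L_1$, the number $j$ of samples that reach the goal is uniform on $\{0,\dots,N\}$. The posterior density is $(N+1)\binom Njx^j(1-x)^{N-j}$. By Stirling's formula, the expectation of its maximum is
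$$\sum_{j=0}^N\max_x\binom Njx^j(1-x)^{N-j}\le2+O\Big(\sum_{j=1}^{N-1}\sqrt{\frac N{j(N-j)}}\Big)=O(\sqrt N).$$
The conditional density of $V'_1(1)$ is bounded by a sum of $A$ such maxima. This remains true if we also condition on $p$, $V'_1(2)$, and $V'_1(3)$.

Let $T$ be the determinant with rows $(1,V_1(s),V'_1(s))$ for $s=1,2,3$. It is affine in $V'_1(1)$ with slope $\pm(V_1(2)-V_1(3))$, so $T\ne0$ almost surely. The slope has absolute value at least $1/H$ with probability $1-O(1/H)$. Hence $|T|\ge1/(H^2\sqrt N)$ with probability $1-O(1/H)$. Since $\|V_1\|,\|V'_1\|\le1$, we then have
$$1-c_1^2\ge[V_1,V'_1]^2\ge\frac{T^2}{W^3}\ge\frac1{W^3H^4N}.$$

*The twins end with almost independent decisions.* Let $\tau$ be the value of $\gamma$ that Lemma 3 provides for the tolerance $\beta^2/(2A)$. Put $\nu=\eta(\ln\lambda)/3$, so that $\ln N\le(\ln\lambda-3\nu)H$. For large $C$,
$$\ln(W^3H^4N)<(H-1)(\ln\lambda-2\nu)-K.$$
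By Lemmas 5 and 2, again for large $C$, with probability at least $1-\beta^2/(2A)$ the vectors $V_H,V'_H$ are $\tau$-flat and $|c_H|\le\tau$. Apply Lemma 3(c) to the initial state. The optimal first actions of $p$ and $p'$ agree with probability at most $1/A+\beta^2/A$.

*The posterior is almost uniform.* Put $q_a=\Pr(a^*=a\mid\mathcal I)$. The probability of agreement is
$$\mathbb E\sum_aq_a^2=\frac1A+\mathbb E\sum_a(q_a-1/A)^2.$$
The Cauchy–Schwarz inequality now gives $\mathbb E\sum_a|q_a-1/A|\le\beta$.

Let $S$ be the event that the learner stops within $N$ samples. If its output determines a set $U$ of at most $j$ actions, then
$$\Pr(S\text{ and }a^*\in U)\le\frac jA\Pr(S)+\beta.\tag{5}$$

An optimal strategy plays $a^*$ with probability one. Let $U$ consist of a most likely first action of the output. Then (5) gives the first claim of part 1. For a $\delta$-correct learner, it gives $\Pr(S)\le\delta+\Pr(S)/A+\beta$, and the second claim follows.

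For part 2, the door objectives split the actions into two groups. The objective whose group contains $a^*$ has value one under the optimal strategy. An $\varepsilon$-optimal strategy must therefore choose that group with probability above $1/2$. Apply (5) with $U$ the more likely group under the output. ∎

### 3.6 Matching the Lower Bound

A certificate has to withstand every nearby kernel. We obtain one by bounding the error propagation under the fixed optimal strategy, in all directions at once.

*Proof of Theorem 2, parts 3 and 4.* Put $\nu=\eta(\ln\lambda)/21$. For large $C$, any fixed polynomial in $W$ and $H$ is at most $e^{\nu H}$. Let $\mu^*$ be the optimal strategy for $\varphi_1$. For $2\le t\le H$, let $B_t$ be its transition matrix from $L_t$ to $L_{t-1}$.

*Growth estimates.* We claim that, with probability at least $1-WHe^{-\nu(H-1)/192}$, the following hold for all $1\le j\le t\le H$ and all $x\in\mathbb R^W$:
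$$e^{-2\nu H}\le\frac{\|V_t\|}{(\sigma\omega)^{t-j}\|V_j\|}\le e^{2\nu H},\tag{6}$$
$$\|B_t\cdots B_{j+1}x\|\le We^{2\nu H}\omega^{t-j}\|x\|_\infty.\tag{7}$$

Fix $j$ and a coordinate vector, and follow its images under $B_{j+1},B_{j+2},\dots$. Write the image before step $t$ as $y=\bar y+\|y\|(\alpha v+\alpha'u)$. Here $v$ is the standardised $V_{t-1}$, the standard vector $u$ is orthogonal to $v$, and $\alpha^2+\alpha'^2=1$. If $t\le j$ or $u$ is undetermined, choose any such $u$ as a function of the earlier rows. In the notation of Section 3.3 with $\theta=0$,
$$\|V_t\|=\omega\|V_{t-1}\|\,\|M\|,\qquad\|B_ty\|=\omega\|y\|\,\|\alpha M+\alpha'Z\|.$$
Call the step good if $|\ln(\|M\|/\sigma)|\le\nu$ and $\|\alpha M+\alpha'Z\|\le e^\nu$ for all unit pairs $(\alpha,\alpha')$. Since $\sigma<1$, Lemmas 2 and 3(a) show that this has probability $1-o(1)$ given the rows up to layer $t-2$.

Lemma 4 applies with $\zeta_t=|\ln(\|M\|/\sigma)|+\ln^+(\|M\|+\|Z\|)$. Outside an event of probability $e^{-\nu(H-1)/192}$, the steps that are not good have total cost at most $\nu H$. The good steps contribute at most another $\nu H$ to the logarithms. A union bound over the $WH$ starting choices gives (6), and the triangle inequality gives (7).

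*Separation of actions.* At a state in $L_{t+1}$ with $t\ge1$, two action values differ by $\omega\|V_t\|\,|X_a-X_b|$. We use the density and moment bounds, Lemma 2, and another union bound. For large $C$, with probability at least $1-\beta$, the estimates (6) and (7) hold together with the following:

- $e^{-\nu H}\le\|V_1\|\le1$;
- at every state in $L_1$, any two action values differ by at least $e^{-\nu H}$;
- at every state in $L_2,\dots,L_{H+1}$, we have $e^{-\nu H}\le|X_a-X_b|\le e^{\nu H}$ for all $a\ne b$.

Assume these properties. By (6), $\Delta$ is within a factor $e^{5\nu H}$ of $(\sigma\omega)^H$, which proves part 4.

*Stability.* Put $\rho=\lambda^{-H/2}e^{-10\nu H}$, and let $\tilde p$ be any kernel within distance $\rho$ of $p$. Let $\tilde B_t$ and $\tilde V_t$ be the matrices and values of the same strategy $\mu^*$ under $\tilde p$. Put $D_t=\tilde V_t-V_t$. Then
$$D_t=\sum_{j=1}^tB_t\cdots B_{j+1}R_j,\qquad R_1=D_1,\qquad R_j=(\tilde B_j-B_j)\tilde V_{j-1}\quad(j\ge2).$$

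We prove $\|D_t\|\le e^{-2\nu H}\|V_t\|$ by induction on $t$. The rows of $\tilde B_j-B_j$ sum to zero. For $2\le j\le t$, the induction hypothesis and (6) therefore give
$$\|R_j\|_\infty\le\rho W\|\tilde V_{j-1}\|\le2\rho W\|V_{j-1}\|\le2\rho We^{2\nu H}\omega^{j-2}.$$
The final bound also holds for $j=1$, since $\|R_1\|_\infty\le\rho$. By (7),
$$\|D_t\|\le2\rho HW^2e^{4\nu H}\omega^{t-2}.$$
On the other hand, (6) gives $\|V_t\|\ge e^{-3\nu H}\lambda^{-H/2}\omega^{t-1}$. The ratio is at most $2HW^2\omega^{-1}e^{-3\nu H}\le e^{-2\nu H}$, as required.

Now replace $p,V_t$ by $\tilde p,\tilde V_t$ at a state in $L_{t+1}$. The difference between two action values changes by at most
$$2\sqrt W\|D_t\|+2\rho W\|V_t\|\le4We^{-2\nu H}\|V_t\|<\omega e^{-\nu H}\|V_t\|.$$
In $L_1$, it changes by at most $2\rho<e^{-\nu H}$. No comparison between actions changes its outcome.

Thus $\mu^*$ satisfies the Bellman optimality equations for $\tilde p$, with a unique maximiser at every state. Up to histories that never occur, it is the only optimal strategy for $\varphi_1$. It is therefore lexicographically optimal whatever objectives follow, and $\mathcal S$ contains a strategy that agrees with it.

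So $p$ is $\rho$-stable. By (1), with probability at least $1-\delta$ the learner returns an optimal strategy within $\lambda^He^{21\nu H}\ln(2/\delta)=\lambda^{(1+\eta)H}\ln(2/\delta)$ samples. ∎

## 4 Consequences

### 4.1 Two Objectives and Three

Part 1 of Theorem 2 already applies to a single objective, where one can escape it by accepting a small error. This remains possible for two objectives, using the familiar device of relaxing the first one (cf. [9]).

**Proposition 1.** *For $k=2$, any graph, and a known lower bound $p_0$ on the edge probabilities, $O(mn^2\varepsilon^{-2}p_0^{-1}\ln(2m/\delta))$ samples suffice to find an $\varepsilon$-optimal strategy with probability at least $1-\delta$, for every $\varepsilon\in(0,1)$.*

*Proof.* By Chernoff's bound, with probability at least $1-\delta$ this many samples estimate every edge probability within a factor $e^{\varepsilon/(16n)}$. The forest formula then estimates both values of every $\mu\in\mathcal S$ within a factor $e^{\varepsilon/8}$, and hence within $\varepsilon/4$.

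Keep the strategies whose estimated first value is within $\varepsilon/2$ of the largest estimate. They include an optimal strategy, and each loses at most $\varepsilon$ on $\varphi_1$. Among them, return one with the largest estimated second value. It loses at most $\varepsilon/2$ on $\varphi_2$. ∎

In the layered model, each edge probability has density at most $W$, so $p_0=\beta/(mW)$ is valid with probability at least $1-\beta$. Two fixed objectives can thus be approximated from polynomially many samples. Three is the smallest number of objectives for which an exponential lower bound can survive approximation in this model.

### 4.2 Gaps and Choices

Suppose that every state except the initial one has a single action. The expectation of $\|V_t\|^2$ then shrinks by a factor of at least $W+1$ per layer, so the initial gap is still exponentially small. Yet $|\mathcal S|=A$, and Theorem 1 gives polynomial sample complexity for fixed objectives. The exponential cost in Theorem 2 comes from repeated maximisation.

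For fixed objectives and fixed $\Lambda,\beta,\delta$, Theorem 1 gives the bound $2^{O(m)}$ on every graph. Theorem 2 with fixed width gives $2^{\Omega(m)}$ on layered graphs, for small $\beta$ and $\delta$. The worst case over graphs, with generic probabilities, is therefore $2^{\Theta(m)}$.

### 4.3 Scalar Weights

For three objectives, the experiments in [10] use the weights $(f^2,f,1)$. Take $A=2$, the door objectives, and $f\ge2$. If $f\Delta<1/2$, then $f^2\Delta<f-1$, so the weighted optimum chooses the first door. By symmetry, this is the wrong door for half of all kernels. By part 4 of Theorem 2, on a set of kernels of measure at least $1/2-\beta$, correctness requires
$$f\ge\tfrac12\big((W+1)\lambda^{1-\eta}\big)^{H/2}.$$
Parts 1 and 2 apply to every learner, so no other reward translation or tuning procedure avoids an exponential number of samples on this family.

## 5 Conclusion

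Generic transition probabilities remove accidental ties. Given the graph, this is enough to learn an exactly optimal strategy for any lexicographic ω-regular objective and to know when to stop. It is not enough to do so efficiently. In wide, uniformly random layered MDPs, each further layer of decisions multiplies the required number of samples by about $\lambda$.

The sharp threshold is proved for this family and distribution, and we do not claim that every graph is hard. The result does rule out an explanation of practical success that rests on genericity alone. Such an explanation must also use the structure of the environment or of the objectives, or a weaker reading of the priorities.
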